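\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\rnd}{rnd}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Red}{Red}

\begin{document}
\title{Sharp envelopes and universal source coding for minimum bitrate LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the outputs of a dithered quantizer used for linear-quadratic-Gaussian (LQG) control of an $m$-dimensional plant with full-rank process noise. Cuvelier, Tanaka, and Heath showed that the suitably labeled outputs have an exponential envelope if $m\le2$ and a power-law envelope otherwise. We prove that the output distribution is at most $(\pi e^3/6)^{m/2}$ times an explicit Gaussian density, at every time and every symbol. This constant is optimal in every dimension. We also determine each limiting probability up to a factor that depends only on $m$. If the measurement matrix has rank $r\ge1$, the best envelope over all labelings has the form $\exp(-\alpha n^{2/r})$. We then prove that zero-delay censoring codes use asymptotically at most the limiting output entropy plus two bits per step. This is the bitrate conjectured by the same authors, and it holds as an upper bound but not in general as an equality. Finally, we give a universal code whose cumulative redundancy, before rounding of codeword lengths, is at most $\frac{m(3m+1)}{4}\log_2T+O(1)$ whenever the nonzero rows of the measurement matrix are linearly independent. The coefficient is minimax optimal over plants with full-rank measurements.
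\end{abstract}

\section{Introduction}
In this work, we characterize the source that must be compressed when an LQG controller receives its measurements as variable-length packets. The motivation is control over a digital link, where each bit of feedback consumes communication resources. A Kalman filter followed by a dithered quantizer meets any feasible control cost, and its output entropy is close to the directed information lower bound on the bitrate \cite{tanakaISIT,jsait}.

Turning this entropy into a bitrate requires a lossless code matched to the quantizer outputs. These outputs are dependent and nonstationary, and their alphabet is infinite. Cuvelier, Tanaka, and Heath \cite{source} proposed to encode them with universal codes, and supported the proposal by placing the output distribution in an envelope class. We find the sharp form of their theorem and prove what universal codes then achieve.

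\subsection{Literature Review}
Variable-length feedback with near-minimum bitrate was developed in \cite{silva,tanakaISIT,kostina}, with lower bounds in \cite{sdp,converse}. Rate-cost tradeoffs for nonlinear plants are studied in the recent work \cite{atay}. In \cite{jsait}, the quantizer outputs were shown to have a limiting distribution, and one fixed code for that distribution was shown to suffice.

The closest result to ours is \cite[Theorem 3.1]{source}. It labels the points of $\mathbb{Z}^m$ in order of increasing infinity norm, and concludes that the limiting label has an exponential envelope if $m\le2$ and a power-law envelope if $m>2$. Its proof splits the quantizer input into a Gaussian part and a bounded part, a device we reuse. The proof passes through an upper bound of the form $\beta\exp(-\alpha n^{2/m})$, with constants built from sums of norms of matrix powers. No lower bound is given, and the performance of the resulting codes is left as \cite[Conjecture 3.2]{source}. We know of no later improvement of the theorem or resolution of the conjecture.

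Envelope classes and censoring codes are due to Boucheron, Garivier, and Gassiat \cite{bgg}. Bontemps \cite{bontemps} introduced data-driven cutoffs, and larger families of envelopes are treated in \cite{bbg,bgo}. These analyses assume memoryless sources. For regular parametric families, a redundancy of $\frac12\log T$ per parameter is classical \cite{rissanen,clarke}.

Our Gaussian envelope uses Ball's method of bounding sections of the cube with the Brascamp--Lieb inequality \cite{ball}. A related sharp comparison, for the tail probabilities of one-dimensional sums of uniform variables, appears in \cite{htw}. We need a comparison of densities in arbitrary dimension.

\subsection{Our contributions}
Our main result, Theorem \ref{thm:main}, strengthens \cite[Theorem 3.1]{source} in four ways. It gives a closed-form Gaussian envelope with the optimal plant-independent constant. It bounds every positive limiting probability from above and below, within a factor that depends only on $m$. It gives the exact decay rate for the labeling of \cite{source}. It also shows that the best decay over all labelings is governed by the rank of the measurement matrix, and not by the plant dimension.

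We then turn to coding. Theorem \ref{thm:censor} proves the upper bound in \cite[Conjecture 3.2]{source}, with a convergence rate, and shows that the conjectured equality can fail. Theorem \ref{thm:minimax} goes beyond envelopes. When the nonzero rows of the measurement matrix are independent, a single code has logarithmic redundancy relative to the joint entropy of the output sequence. For full-rank measurements we prove a matching lower bound.

\subsection{Notation}
Random variables are in boldface, and $x^t=(x_0,\dots,x_t)$. We write $\log$ for the base-two logarithm and $\ln$ for the natural logarithm. Entropy $H$, differential entropy $h$, mutual information $I(\cdot\,;\cdot)$, and divergence $\KL$ are in bits. PMF stands for probability mass function. The $\mathcal{N}(0,\Sigma)$ density is $\phi_\Sigma$, the volume of the unit ball of $\mathbb{R}^r$ is $V_r$, and $\mathcal{C}=[-\frac12,\frac12]^m$. The norm $\|\cdot\|$ is Euclidean, $\rnd$ rounds each coordinate to the nearest integer, and $\ell(a)$ is the length of a binary string $a$. We set $\psi(y)=\ln(\sinh(y)/y)$, with $\psi(0)=0$. Unless stated otherwise, constants $c>0$ and $\varrho\in(0,1)$, and those implicit in $O(\cdot)$, may depend on the plant and the code but not on time.

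\section{System model and problem formulation}\label{sec:sys}
We use the model of \cite{jsait,source}. The state $\rv{x}_t\in\mathbb{R}^m$ obeys $\rv{x}_{t+1}=A\rv{x}_t+B\rv{u}_t+\rv{w}_t$, with $(A,B)$ stabilizable. The $\rv{w}_t\sim\mathcal{N}(0,W)$ are IID with $W\succ0$, and $\rv{x}_0\sim\mathcal{N}(0,X_0)$ with $X_0\succeq0$. Encoder and controller share an IID dither $\rv{\delta}_t$, uniform on $\mathcal{C}$. The initial state, noise, and dither are independent. At time $t$ the encoder sends a string $\rv{a}_t$ from a prefix-free codebook, which may depend on what the controller already knows. The long-run average of $\E[\|\rv{x}_{t+1}\|_Q^2+\|\rv{u}_t\|_\Phi^2]$ must not exceed $\gamma$, where $Q\succeq0$ and $\Phi\succ0$.

Let $S$ be the stabilizing solution of $S=A^\tp SA-\Theta+Q$, where $K=-(B^\tp SB+\Phi)^{-1}B^\tp SA$ and $\Theta=K^\tp(B^\tp SB+\Phi)K$. The average bitrate is at least \cite{sdp,converse}
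\begin{equation}\label{eq:rdf}
\mathcal{R}(\gamma)=\min\Big\{\tfrac12\log\frac{\det(APA^\tp+W)}{\det P}\;:\;0\prec P\preceq APA^\tp+W,\ \ \Tr(\Theta P)+\Tr(WS)\le\gamma\Big\}.
\end{equation}
As in \cite{source}, we assume that a minimizer $\hat P$ exists. Put $\hat P_+=A\hat PA^\tp+W$, and choose $C\in\mathbb{R}^{m\times m}$ with $12C^\tp C=\hat P^{-1}-\hat P_+^{-1}$. Let $r$ be the rank of $C$. We assume $r\ge1$, since otherwise the quantizer output is zero. Call $C$ \emph{reduced} if its last $m-r$ rows vanish; such a choice always exists. Define\footnote{The gain $J$ is the one in \cite{jsait}, for quantization noise of covariance $I/12$. The factor $1/12$ is missing from the formula printed in \cite{source}.}
\[
J=\hat P_+C^\tp(C\hat P_+C^\tp+I/12)^{-1},\qquad L=AJ,\qquad R=A-LC.
\]

Both terminals keep a prediction $\overline{\rv{x}}_t$, starting from zero. Let $\rv{e}_t=\rv{x}_t-\overline{\rv{x}}_t$. The encoder losslessly conveys $\rv{q}_t=\rnd(C\rv{e}_t+\rv{\delta}_t)$. Both terminals form $\rv{\eta}_t=\rv{q}_t-\rv{\delta}_t$ and set $\rv{u}_t=K(\overline{\rv{x}}_t+J\rv{\eta}_t)$ and $\overline{\rv{x}}_{t+1}=A(\overline{\rv{x}}_t+J\rv{\eta}_t)+B\rv{u}_t$. With $\rv{v}_t=\rv{\eta}_t-C\rv{e}_t$, this gives
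\begin{equation}\label{eq:rec}
\rv{e}_{t+1}=A\rv{e}_t-L\rv{\eta}_t+\rv{w}_t=R\rv{e}_t-L\rv{v}_t+\rv{w}_t .
\end{equation}
We rely on the following known facts.

\begin{proposition}[\cite{jsait}; see also {\cite[Proposition 2.1]{source}}]\label{prop:prev}
The $\rv{v}_t$ are IID, uniform on $\mathcal{C}$, and independent of $\rv{x}_0$ and the process noise. The matrix $R$ has spectral radius less than one, and
\begin{equation}\label{eq:lyap}
\hat P_+=R\hat P_+R^\tp+W+LL^\tp/12 .
\end{equation}
The $\rv{q}_t$ converge in total variation to a random vector $\rv{q}$, and the empirical frequency of each $k\in\mathbb{Z}^m$ converges almost surely to $\Prb[\rv{q}=k]$. The control cost is at most $\gamma$, and $H(\rv{q})\le\mathcal{R}(\gamma)+m(1+\frac12\log\frac{2\pi e}{12})$.
\end{proposition}

Let $p_t$ be the PMF of $\rv{q}_t$. We allow $t=\infty$, with $\rv{q}_\infty=\rv{q}$ and $p=p_\infty$. By \eqref{eq:rec}, $\rv{e}_t$ has the law of
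\begin{equation}\label{eq:series}
R^t\rv{x}_0+\sum_{i<t}R^i(\rv{w}_i-L\rv{v}_i).
\end{equation}
For $t=\infty$ we drop the first term, and we take $\rv{\eta}_\infty=C\rv{e}_\infty+\rv{v}_\infty$ with an independent uniform $\rv{v}_\infty$. The covariance $P_t$ of $\rv{e}_t$ tends to $P_\infty=\hat P_+$. We record three consequences.

First, $\rv{q}_t=\rnd(\rv{\eta}_t)$ almost surely. Let $\rv{z}_t=\rv{\eta}_t+\rv{v}'$, where $\rv{v}'$ is uniform on $\mathcal{C}$ and independent of everything else. As is standard for dithered quantizers \cite{zamir}, $\rv{z}_t$ has the continuous density $f_t(x)=\Prb[\rv{\eta}_t\in x+\mathcal{C}]$. Thus
\begin{equation}\label{eq:sample}
p_t(k)=f_t(k),\qquad \Sigma_t:=\operatorname{cov}(\rv{z}_t)=CP_tC^\tp+I/6 .
\end{equation}

Second, separating the Gaussian terms of \eqref{eq:series} as in \cite{source}, we can write
\begin{equation}\label{eq:split}
\|\rv{q}_t-\rv{\zeta}_t\|\le\kappa .
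\end{equation}
Here $\kappa$ does not depend on $t$, and the $\rv{\zeta}_t$ are centered Gaussian vectors in the range of $C$ with uniformly bounded covariances. The covariance of $\rv{\zeta}_\infty$ is $\Gamma=\sum_{i\ge0}CR^iW(CR^i)^\tp$. It has the same range as $C$, since $W\succ0$.

Third, $\Prb[\rnd(x+\rv{\delta}_0)\ne\rnd(x'+\rv{\delta}_0)]\le\|x-x'\|_1$ for all $x,x'$. Coupling $\rv{e}_t$ and $\rv{e}_\infty$ through \eqref{eq:series} therefore gives
\begin{equation}\label{eq:tv}
\|p_t-p\|_1\le c\varrho^t .
\end{equation}

Our lower bounds need examples that solve actual LQG problems. The next lemma, proved in the appendix, supplies them.

\begin{lemma}\label{lem:realize}
Let $A$ be invertible, let $P_+\succ0$, and put $P=(P_+^{-1}+12I)^{-1}$. Suppose that $W=P_+-APA^\tp\succ0$. Then there are $B,Q,\Phi,\gamma$ for which $P$ is the unique minimizer in \eqref{eq:rdf}. For this problem $\hat P_+=P_+$, and one may take $C=I$.
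\end{lemma}

\section{Sharp envelopes for the quantizer outputs}
We first fix some terminology. A \emph{labeling} is a bijection $g:\mathbb{Z}^m\to\mathbb{N}_+$. It is \emph{cubic} if $\|k\|_\infty>\|k'\|_\infty$ implies $g(k)>g(k')$. These are the labelings of \cite{source}. A random variable $\rv{s}\in\mathbb{N}_+$ has an \emph{envelope of shape $s$ and rate $\alpha$}, where $s,\alpha>0$, if $\Prb[\rv{s}=n]\le\beta e^{-\alpha n^s}$ for some $\beta$ and all $n$. Shape one is the exponential class, and an envelope of any shape implies power-law envelopes of all exponents.

The cumulant generating function of $\rv{z}_\infty$ is
\[
\Lambda(\lambda)=\ln\E\big[e^{\lambda^\tp\rv{z}_\infty}\big]=\tfrac12\lambda^\tp\Gamma\lambda+\sum_a\psi(a^\tp\lambda/2),
\]
where $a$ runs through the columns of $I,\ I,\ CL,\ CRL,\ CR^2L,\dots$. Let $\beta_0=\sqrt{\pi e^3/6}\approx3.243$.

\begin{theorem}\label{thm:main}
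The following hold for every system in Section \ref{sec:sys}.
\begin{enumerate}
\item[(i)] For all $t\in\mathbb{N}_0\cup\{\infty\}$ and $k\in\mathbb{Z}^m$,
\begin{equation}\label{eq:env}
p_t(k)\le\beta_0^m\,\phi_{\Sigma_t}(k).
\end{equation}
The right side sums to less than $3.5^m$. For each $m$, no constant smaller than $\beta_0^m$ is valid for all plants, even at $t=\infty$.
\item[(ii)] If $p(k)>0$, then $\nabla\Lambda(\lambda_k)=k$ has a unique solution, and
\[
(2\pi e)^{-m/2}\le p(k)\,e^{\lambda_k^\tp k-\Lambda(\lambda_k)}\sqrt{\det\nabla^2\Lambda(\lambda_k)}\le2^{m/2}.
\]
\item[(iii)] For every cubic labeling $g$,
\[
\lim_{n\to\infty}\frac{-\ln\Prb[g(\rv{q})\ge n]}{n^{2/m}}=\frac{1}{8\max_i\Gamma_{ii}} .
\]
Hence $g(\rv{q})$ has an envelope of shape $2/m$ at every rate below this limit, and at no rate above it. It has an exponential envelope if and only if $m\le2$.
\item[(iv)] There is a labeling $g_*$ such that $g_*(\rv{q})$ has an envelope of shape $2/r$, and no labeling gives a larger shape. In particular, some labeling gives an exponential envelope if and only if $r\le2$. If $C$ is reduced and $\Gamma_r$ is the leading $r\times r$ block of $\Gamma$, the supremum of the rates attainable at shape $2/r$ is
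\[
\alpha_*=\tfrac12\big(V_r\sqrt{\det\Gamma_r}\big)^{-2/r}.
\]
\end{enumerate}
\end{theorem}

Part (ii) says that the saddlepoint approximation \cite{daniels} has bounded relative error, uniformly over plants and symbols. Part (i) rests on the following inequality for linear images of a cube.

\begin{lemma}\label{lem:cube}
Let $\rv{\xi}\in\mathbb{R}^n$ have independent coordinates, each standard normal or uniform on $[-\sqrt3,\sqrt3]$. Let $M\in\mathbb{R}^{m\times n}$ satisfy $\Sigma=MM^\tp\succ0$. Then the density of $M\rv{\xi}$ is at most $\beta_0^m\phi_\Sigma$ almost everywhere.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:scalar}
\psi(y)\le\frac{y^2}{6w}+\frac32(w-1)-\frac12\ln w\qquad(y\ge0,\ w\ge1).
\end{equation}
Let $b(y)$ be the minimum of the right side over $w\ge1$. The derivative in $w$ is $(9w^2-3w-y^2)/(6w^2)$. For $y\le\sqrt6$ the minimum is at $w=1$, so $b(y)=y^2/6\ge\psi(y)$. For $y>\sqrt6$ the minimizer satisfies $9w^2-3w=y^2$. Then $b'(y)=y/(3w)$, which is the positive root of $x^2+x/y=1$. On the other hand, $\psi'(y)=\coth y-1/y$ is nonnegative and satisfies
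\[
\psi'(y)^2+\frac{2\psi'(y)}{y}=1+\frac1{\sinh^2y}-\frac1{y^2}\le1 .
\]
So $\psi'\le b'$ on $(\sqrt6,\infty)$, and \eqref{eq:scalar} follows.

After replacing $M$ by $\Sigma^{-1/2}M$, we may assume $MM^\tp=I$. Let $h_i$ be the density of the $i$th coordinate of $\rv{\xi}$ relative to the standard normal law. Thus either $h_i=1$, or $h_i(x)=\sqrt{\pi/6}\,e^{x^2/2}$ on $[-\sqrt3,\sqrt3]$ and $h_i=0$ elsewhere. In both cases $h_i\le\beta_0$. Let $\rv{y}$ be a standard Gaussian vector in $\ker M$. Its $i$th coordinate $\rv{y}_i$ has variance $d_i=1-[M^\tp M]_{ii}$, and $\sum_i(1-d_i)=m$. Integrating over the fibers of $M$, the density of $M\rv{\xi}$ at $x$ is
\[
\phi_I(x)\,\E\prod_ih_i(s_i+\rv{y}_i),\qquad s=M^\tp x .
\]

We use the geometric Brascamp--Lieb inequality \cite{ball}. It states that if unit vectors $u_i$ in a Euclidean space and weights $d_i>0$ satisfy $\sum_id_iu_iu_i^\tp=I$, then $\int\prod_iF_i(u_i^\tp y)^{d_i}dy\le\prod_i(\int F_i)^{d_i}$ for nonnegative integrable $F_i$. Take the $u_i$ to be the normalized projections of the coordinate vectors onto $\ker M$, and take $F_i(y)=h_i(s_i+\sqrt{d_i}\,y)^{1/d_i}\phi_1(y)$. This gives
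\[
\E\prod_ih_i(s_i+\rv{y}_i)\le\prod_{i:d_i=0}h_i(s_i)\prod_{i:d_i>0}\Big(\E\big[h_i(s_i+\rv{y}_i)^{1/d_i}\big]\Big)^{d_i}.
\]
It suffices to bound the $i$th factor by $\beta_0^{1-d_i}$. This is clear if $d_i=0$ or $h_i=1$. Otherwise put $w=1/d_i$ and $y=\sqrt3\,w|s_i|$. The quadratic terms in the exponent cancel, and
\begin{align*}
\E\big[h_i(s_i+\rv{y}_i)^{w}\big]&=\Big(\frac\pi6\Big)^{w/2}\sqrt{\frac{w}{2\pi}}\int_{-\sqrt3}^{\sqrt3}e^{ws_ix-ws_i^2/2}\,dx\\
&=\Big(\frac\pi6\Big)^{(w-1)/2}\exp\Big(\psi(y)-\frac{y^2}{6w}+\frac12\ln w\Big).
\end{align*}
By \eqref{eq:scalar} this is at most $\beta_0^{w-1}$. Raising to the power $d_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) For finite $t$, \eqref{eq:series} shows that $\rv{z}_t$ has the form in Lemma \ref{lem:cube}. Since $f_t$ is continuous, the bound of the lemma holds everywhere, and \eqref{eq:sample} gives \eqref{eq:env}. Letting $t\to\infty$ gives the limiting case. By Poisson summation and $\Sigma_t\succeq I/6$,
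\[
\sum_k\phi_{\Sigma_t}(k)=\sum_{j\in\mathbb{Z}^m}e^{-2\pi^2j^\tp\Sigma_tj}\le\Big(\sum_{j\in\mathbb{Z}}e^{-\pi^2j^2/3}\Big)^m<1.075^m,
\]
and $1.075\beta_0<3.5$.

For sharpness, apply Lemma \ref{lem:realize} with
\begin{equation}\label{eq:example}
A=aI,\qquad P_+=\frac{a^2}{12}I,\qquad W=\frac{a^2}{12(1+a^2)}I,\qquad a>0 .
\end{equation}
The coordinates of $\rv{z}_\infty$ are then IID, so it is enough to treat $m=1$. We have $\Sigma_\infty=(a^2+2)/12$ and $L=a^3/(a^2+1)$, so $L^2\ge a^2-2$. Hence $\rv{z}_\infty$ is the sum of a uniform variable on $[-L/2,L/2]$ and an independent centered variable of variance at most $1/3$. Take $k=\lfloor a/2-\sqrt a\rfloor$ and let $a\to\infty$. Chebyshev's inequality gives $p(k)\sim1/a$, while $\phi_{\Sigma_\infty}(k)\sim\sqrt{6/\pi}\,e^{-3/2}/a=1/(\beta_0a)$.

(ii) The density $f_\infty$ is continuous and positive at $k$, so it is bounded below near $k$. The strictly convex function $\Lambda(\lambda)-\lambda^\tp k$ therefore tends to infinity with $\|\lambda\|$, and it has a unique minimizer $\lambda_k$. The tilted density $\tilde f(x)=e^{\lambda_k^\tp x-\Lambda(\lambda_k)}f_\infty(x)$ has mean $k$ and covariance $\Omega=\nabla^2\Lambda(\lambda_k)$. The quantity to be bounded is $\tilde f(k)\sqrt{\det\Omega}$.

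Log-concavity of measures is preserved by linear maps, convolution, and weak limits, so $\tilde f$ is log-concave. Jensen's inequality and the Gaussian maximum entropy bound give
\[
\ln\tilde f(k)\ge\int\tilde f\ln\tilde f\ge-\tfrac12\ln\det(2\pi e\,\Omega).
\]

For the upper bound, note that under the tilt $\rv{z}_\infty$ is still a series of fixed vectors multiplied by independent scalars. Each scalar is Gaussian or truncated exponential. A log-concave density on $\mathbb{R}$ with unit variance is at most one \cite[Lemma 5.5]{lv}. Moreover, an $m$-dimensional orthogonal projection of a vector with independent coordinates, whose densities are at most one, has density at most $2^{m/2}$ \cite[Theorem 1.1]{lpp}. So a partial sum that includes $\rv{v}'$ and has covariance $\Omega_n$ has density at most $2^{m/2}/\sqrt{\det\Omega_n}$. Adding the independent remainder preserves this bound, and $\Omega_n\to\Omega$.

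(iii) A cubic labeling satisfies $(2\|k\|_\infty-1)^m<g(k)\le(2\|k\|_\infty+1)^m$ for $k\ne0$. By \eqref{eq:split}, $g(\rv{q})^{1/m}$ differs from $2\|\rv{\zeta}_\infty\|_\infty$ by a bounded amount. The probability of $\|\rv{\zeta}_\infty\|_\infty\ge x$ lies between the largest coordinate tail and $m$ times that tail. Its negative logarithm is thus asymptotic to $x^2/(2\max_i\Gamma_{ii})$, which gives the limit. The statements on envelopes follow from two facts. A mass is at most the corresponding tail. Conversely, an envelope of shape $s$ and rate $\alpha$ implies a tail of at most $\exp(-(\alpha-o(1))n^s)$.

(iv) By \eqref{eq:split}, every $\rv{q}_t$ lies in the set $\mathcal{S}$ of lattice points within distance $\kappa$ of the range of $C$. The unit cubes centered at these points have disjoint interiors, so $\mathcal{S}$ has $O(x^r)$ points of norm at most $x$, for $x\ge1$. Let $g_*$ list $\mathcal{S}$ in order of increasing norm. If $r<m$, we reserve the perfect squares as labels for the points outside $\mathcal{S}$. Then $g_*(k)=O(1+\|k\|^r)$ on $\mathcal{S}$. A cubic labeling likewise has $g(k)=O(1+\|k\|^m)$. With \eqref{eq:split}, we obtain $\alpha,\beta>0$ such that
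\begin{equation}\label{eq:tail}
\sup_{t\le\infty}\Prb[g(\rv{q}_t)\ge n]\le\beta e^{-\alpha n^{2/d}},\qquad
d=\begin{cases}r,&g=g_*,\\ m,&g\text{ cubic}.\end{cases}
\end{equation}

Conversely, let $F$ be any set of $n$ lattice points. If $\rv{q}\in F$, then $\rv{\zeta}_\infty$ lies in a union of $n$ balls of radius $\kappa$. This union meets the range of $C$ in a set of $r$-dimensional volume at most $V_r\kappa^rn$. Among sets of a given volume, a sublevel ellipsoid of the Gaussian quadratic form has the greatest probability. Hence $\Prb[\rv{q}\notin F]\ge e^{-cn^{2/r}}$, with $c$ independent of $F$. This excludes every shape above $2/r$.

Finally, let $C$ be reduced. The last $m-r$ coordinates of $\rv{q}$ vanish, and we discard them. The remaining coordinates of $\rv{z}_\infty$ are the sum of an $\mathcal{N}(0,\Gamma_r)$ vector and an independent bounded vector. By \eqref{eq:sample},
\[
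-\ln p(k)=\tfrac12k^\tp\Gamma_r^{-1}k+O(1+\|k\|),\qquad k\in\mathbb{Z}^r .
\]
The number of $k$ with $\frac12k^\tp\Gamma_r^{-1}k\le y$ is asymptotic to $V_r\sqrt{\det\Gamma_r}\,(2y)^{r/2}$. So the $n$th largest mass is $\exp(-(\alpha_*+o(1))n^{2/r})$. Under any labeling, one of the $n$ largest masses has a label of at least $n$, so no rate above $\alpha_*$ is possible. Labeling by decreasing mass, with the squares reserved for null points if $r<m$, attains every rate below $\alpha_*$.
\end{proof}

Part (i) already yields a code in closed form. Use the Shannon code for the PMF proportional to $\phi_{\Sigma_\infty}(k)$, where $\Sigma_\infty=C\hat P_+C^\tp+I/6$. It gives \emph{every} symbol $k$ a length of at most $-\log p(k)+1.81m+1$, whatever the plant.

\section{Adaptive censoring algorithms}
We now analyze the codes of \cite[Conjecture 3.2]{source}. Let $\rv{s}_t=g(\rv{q}_t)$, and let $\rv{n}_t(j)$ count the occurrences of $j$ in $\rv{s}^{t-1}$. Given a cutoff $\rv{\tau}_t$, a censoring code uses the Krichevsky--Trofimov probabilities
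\[
\hat p_t(j)=\frac{\rv{n}_t(j)+1/2}{t+(\rv{\tau}_t+1)/2},\qquad1\le j\le\rv{\tau}_t .
\]
An escape symbol receives the remaining mass, which is at least $\frac12/(t+(\rv{\tau}_t+1)/2)$. If $\rv{s}_t\le\rv{\tau}_t$, the encoder sends $\rv{s}_t$. Otherwise it sends the escape symbol, followed by an Elias codeword \cite{elias} of $O(\log2\rv{s}_t)$ bits that identifies $\rv{s}_t$.

We consider two cutoff rules. The \emph{record rule} of \cite{bontemps} is $\rv{\tau}_t=\max_{i<t}\rv{s}_i$, with $\rv{\tau}_0=0$. The \emph{power rule} of \cite{bgg} uses deterministic cutoffs of order $t^{1/\nu}$, for some $\nu>1$. For zero delay, a symbol of probability $x$ is sent with a Shannon--Fano--Elias codeword of length $\lceil-\log x\rceil+\sigma-1$. Here $\sigma=2$ for the usual version and $\sigma=1$ for the sorted version \cite{jsait}. The conjecture states that for cubic $g$ the average length tends to $H(\rv{q})+2$, using the record rule if $m\le2$ and the power rule otherwise.

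\begin{theorem}\label{thm:censor}
Let $g$ be cubic or equal to $g_*$, and let $d$ be as in \eqref{eq:tail}. For every system in Section \ref{sec:sys},
\begin{equation}\label{eq:censor}
\sum_{t<T}\E[\ell(\rv{a}_t)]\le T\big(H(\rv{q})+\sigma\big)+
\begin{cases}O\big((\log T)^{1+d/2}\big),&\text{record rule},\\ O(T^{1/\nu}),&\text{power rule}.\end{cases}
\end{equation}
Moreover, with $\rv{y}=-\log p(\rv{q})$, every limit point of $\frac1T\sum_{t<T}\E[\ell(\rv{a}_t)]$ lies in the interval
\begin{equation}\label{eq:interval}
\big[\,\E\lceil\rv{y}\rceil+\sigma-1,\ \ \E\lfloor\rv{y}\rfloor+\sigma\,\big].
\end{equation}
\end{theorem}

\begin{proof}
We bound the length along each sample path, so that no independence is needed. Let $\rv{M}=\max_{t<T}\rv{s}_t$, and let $\mathcal{E}$ be the set of escape times before $T$. Let $\hat{\rv{y}}_t$ be the negative logarithm of the probability of the symbol sent at time $t$. That probability is at least
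\[
\frac{\rv{n}_t(\rv{s}_t)+1/2}{t+(\rv{\tau}_t+1)/2}
\]
if $t\notin\mathcal{E}$, and at least $1/(2T)$ times this ratio if $t\in\mathcal{E}$.

We have $\prod_{i<n}(i+\frac12)\ge n!/(2n)$ for $n\ge1$, and at most $\rv{M}$ distinct labels occur. So the numerators have product at least $(2T)^{-\rv{M}}\prod_j\rv{n}_T(j)!$. The denominators have product at most $T!\exp(\sum_{t<T}\rv{\tau}_t/(2t+2))$. For any PMF $\mu$, the multinomial theorem gives $T!\prod_{t<T}\mu(\rv{s}_t)\le\prod_j\rv{n}_T(j)!$. Let $\rv{G}_T$ be $\sum_{t<T}\hat{\rv{y}}_t$ plus the total number of Elias bits. Then
\begin{equation}\label{eq:path}
\rv{G}_T\le-\sum_{t<T}\log\mu(\rv{s}_t)+(\rv{M}+|\mathcal{E}|)\log2T+\sum_{t<T}\frac{\rv{\tau}_t}{t+1}+c\sum_{t\in\mathcal{E}}\log2\rv{s}_t .
\end{equation}

Choose $\mu$ to be the average of the laws of $\rv{s}_0,\dots,\rv{s}_{T-1}$. The first term then has expectation $TH(\mu)$. Suppose that $\rv{s},\rv{s}'\in\mathbb{N}_+$ are at total variation distance $\epsilon$, and couple them so that they differ with probability $\epsilon$. A positive integer variable with mean $x$ has entropy at most $\log(ex)$. Conditioning on whether $\rv{s}=\rv{s}'$ therefore gives
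\begin{equation}\label{eq:cont}
H(\rv{s})-H(\rv{s}')\le H(\rv{s}\mid\rv{s}')\le h_2(\epsilon)+\epsilon\log(e\,\E[\rv{s}]/\epsilon),
\end{equation}
where $h_2$ is the binary entropy. By \eqref{eq:tv}, $\mu$ is within $O(1/T)$ of the law of $g(\rv{q})$. By \eqref{eq:tail}, its mean is bounded. Thus $TH(\mu)\le TH(\rv{q})+O(\log T)$.

A union bound in \eqref{eq:tail} gives $\Prb[\rv{M}\ge n]\le T\beta e^{-\alpha n^{2/d}}$. Hence $\E[\rv{M}]=O((\log T)^{d/2})$ and $\E[\rv{M}\log2\rv{M}]=O((\log T)^{d/2}\log\log T)$. Under the record rule, $|\mathcal{E}|\le\rv{M}$ and $\rv{\tau}_t\le\rv{M}$. Under the power rule, \eqref{eq:tail} gives $\E\sum_{t\in\mathcal{E}}\log2\rv{s}_t=O(1)$, which also bounds $\E|\mathcal{E}|$, and $\sum_{t<T}\rv{\tau}_t/(t+1)=O(T^{1/\nu})$. So $\E[\rv{G}_T]$ exceeds $TH(\rv{q})$ by at most the remainder in \eqref{eq:censor}. Since
\begin{equation}\label{eq:round}
\sum_{t<T}\ell(\rv{a}_t)=\rv{G}_T+(\sigma-1)T+\sum_{t<T}\big(\lceil\hat{\rv{y}}_t\rceil-\hat{\rv{y}}_t\big),
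\end{equation}
we obtain \eqref{eq:censor}.

Under both rules, $\rv{\tau}_t\to\infty$ and $\rv{\tau}_t/t\to0$ almost surely. For the record rule, the first limit holds because $p$ has infinite support and every point of the support is visited. The second follows from \eqref{eq:tail} and the Borel--Cantelli lemma. Proposition \ref{prop:prev} now gives $\hat p_t(g(k))\to p(k)$ almost surely.

Fix $k$ with $p(k)>0$, and put $y=-\log p(k)$. The times with $\rv{q}_t=k$ have limiting frequency $p(k)$. Along these times, eventually $\lceil\hat{\rv{y}}_t\rceil\ge\lceil y\rceil$, and $\limsup(\lceil\hat{\rv{y}}_t\rceil-\hat{\rv{y}}_t)\le\lfloor y\rfloor+1-y$. The first fact and Fatou's lemma give the left endpoint of \eqref{eq:interval}. The last summands in \eqref{eq:round} lie in $[0,1)$, so by the second fact their expected average has limit superior at most $\E[\lfloor\rv{y}\rfloor+1-\rv{y}]$. Combining this with $\E[\rv{G}_T]\le T\,\E[\rv{y}]+o(T)$ gives the right endpoint.
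\end{proof}

Both rules therefore meet the conjectured bitrate in every dimension. If no $p(k)$ is an integer power of two, \eqref{eq:interval} is a single point, and it is the exact limiting bitrate. If even one positive $p(k)$ is not such a power, the bitrate is strictly below $H(\rv{q})+\sigma$, so the conjectured equality fails. This does occur. In the family \eqref{eq:example}, $p(0)$ is positive, is continuous in $a$ by \eqref{eq:series}, and tends to zero as $a\to\infty$ by \eqref{eq:env}.

\section{Minimum redundancy of universal coding}
Censoring codes learn one probability for each likely symbol, and they ignore the dither and the memory of the source. We now find the redundancy of a codec that uses this information but is not told the plant.

A \emph{sequential model} $\hat p$ is a family of PMFs $\hat p_t(\,\cdot\mid q^{t-1},\delta^t)$ on $\mathbb{Z}^m$. Its redundancy is
\[
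\Red_T(\hat p)=\sum_{t<T}\E\big[-\log\hat p_t(\rv{q}_t\mid\rv{q}^{t-1},\rv{\delta}^t)\big]-H(\rv{q}^{T-1}\mid\rv{\delta}^{T-1}).
\]
This is the divergence of the law of $(\rv{q}^{T-1},\rv{\delta}^{T-1})$ from the law generated by $\hat p$ with IID dither. The Shannon code of a model adds less than one bit per step. Conversely, by Kraft's inequality, the lengths of any zero-delay prefix code that depends only on past outputs and the dither are at least the ideal lengths of some model.

Let $C_r=\operatorname{diag}(I_r,0)$. For $\theta=(A,P_+)$ with $P_+\succ0$, put
\[
P=(P_+^{-1}+12C_r^\tp C_r)^{-1},\qquad W=P_+-APA^\tp .
\]
Define $J,L,R$ as in Section \ref{sec:sys}, with $C=C_r$ and $\hat P_+=P_+$. Let $\mathcal{P}_r$ be the set of $\theta$ with $W\succ0$. It is open in a space of dimension
\[
N=m^2+\frac{m(m+1)}2=\frac{m(3m+1)}2 .
\]
On $\mathcal{P}_r$, the Kalman covariance update gives \eqref{eq:lyap}, so $R$ is stable. Write $\mu_\theta$ for the law of the outputs and dithers produced by \eqref{eq:rec} from $\rv{e}_0\sim\mathcal{N}(0,P_+)$. If $C$ is reduced, a change of state coordinates turns it into $C_r$ without changing the outputs. Every plant with reduced $C$ thus has a parameter in $\mathcal{P}_r$.

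\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] There is a sequential model, depending only on $m$, such that for every plant with reduced $C$ and every $X_0\succeq0$,
\[
\Red_T(\hat p)\le\frac{m(3m+1)}4\log T+O(1).
\]
When $X_0=\hat P_+$, the $O(1)$ term is uniform on compact subsets of $\mathcal{P}_r$.
\item[(ii)] For every nonempty open $\mathcal{U}\subset\mathcal{P}_m$ there is a constant $c$ with the following property. For every $T\ge2$ and every sequential model, some plant with $C=I$, $(A,\hat P_+)\in\mathcal{U}$, and $X_0=\hat P_+$ has
\[
\Red_T(\hat p)\ge\frac{m(3m+1)}4\log T-c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the classical mixture and estimation arguments \cite{rissanen,clarke}. The work is to verify their hypotheses for this hidden Markov source.

(i) Let $\mu$ be the true law and $\theta\in\mathcal{P}_r$ the true parameter. We claim that for $\theta'$ in a small ball about $\theta$, the laws of the first $T$ outputs and dithers satisfy
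\begin{equation}\label{eq:kl}
\KL(\mu\,\|\,\mu_{\theta'})\le c\,\big(1+T\|\theta-\theta'\|^2\big).
\end{equation}
Revealing $\rv{e}_1,\dots,\rv{e}_T$ can only increase the divergence. We reveal them and apply the chain rule. We keep $\rv{e}_0$ hidden, which allows $X_0$ to be singular.

Given $\rv{\delta}_0=\delta$, the true density of $(\rv{q}_0,\rv{e}_1)$, with respect to counting and Lebesgue measure, is at most $\phi_W(0)$. Under $\theta'$, its density at $(k,z)$ with $k\in\mathbb{Z}^r\times\{0\}$ is
\[
\int_{\rnd(C_rx+\delta)=k}\phi_{P_+'}(x)\,\phi_{W'}\big(z-A'x+L'(k-\delta)\big)\,dx\ge e^{-c(1+\|k\|^2+\|z\|^2)}.
\]
The inequality holds because the domain contains a unit cube within distance $\sqrt m$ of $k$. Since $\rv{q}_0$ and $\rv{e}_1$ have finite second moments, this first block contributes $O(1)$.

For $t\ge1$, the conditional law of $(\rv{\delta}_t,\rv{q}_t)$ given $\rv{e}_t$ and the past is the same under both parameters. The next error is conditionally $\mathcal{N}(A\rv{e}_t-L\rv{\eta}_t,W)$ under $\theta$, and is given by the primed expression under $\theta'$. The matrices $L$ and $W\succ0$ are smooth in $\theta$, and $\|\rv{\eta}_t\|\le\|\rv{e}_t\|+\sqrt m$. So the divergence between these Gaussians is at most $c\|\theta-\theta'\|^2(1+\|\rv{e}_t\|^2)$. As $\sup_t\E\|\rv{e}_t\|^2<\infty$, this proves \eqref{eq:kl}.

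Fix a continuous, positive probability density $\omega_r$ on each $\mathcal{P}_r$, and let
\[
\bar\mu=\frac1m\sum_{r=1}^m\int_{\mathcal{P}_r}\mu_{\theta'}\,\omega_r(\theta')\,d\theta' .
\]
Under every component, $\rv{\delta}_t$ is uniform and independent of $(\rv{q}^{t-1},\rv{\delta}^{t-1})$. The same is then true under $\bar\mu$, so $\bar\mu$ is generated by a sequential model. For a small fixed $\epsilon$, the ball $\mathcal{B}$ of radius $\epsilon T^{-1/2}$ about $\theta$ has prior mass at least $cT^{-N/2}$. Discard the part of the mixture outside $\mathcal{B}$ and use convexity of the divergence. This gives
\[
\KL(\mu\,\|\,\bar\mu)\le\frac N2\log T+O(1)+\sup_{\theta'\in\mathcal{B}}\KL(\mu\,\|\,\mu_{\theta'}),
\]
and the supremum is bounded by \eqref{eq:kl}. When $X_0=P_+$, all the constants can be chosen uniformly on compact sets.

(ii) The observed sequence $\rv{\eta}_t$ is white in steady state, so its second moments cannot identify $\theta$. We use fourth-order cumulants, as in non-Gaussian system identification \cite{giannakis}. Take $C=I$. In steady state, $\rv{\eta}_t$ is the sum of $\sum_{i\ge0}G_i\rv{v}_{t-i}$ and an independent Gaussian process, where $G_0=I$ and $G_i=-R^{i-1}L$ for $i\ge1$. Also
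\[
\E[\rv{\eta}_t\rv{\eta}_t^\tp]=P_++I/12,\qquad\E[\rv{\eta}_{t+1}\rv{\eta}_t^\tp]=RP_+-L/12=0 .
\]
By the second identity, the steady-state moment $Z_{ab}=\E\big[[\rv{\eta}_{t+1}]_a[\rv{\eta}_t]_b^3\big]$ equals the corresponding joint cumulant. A uniform variable on $[-\frac12,\frac12]$ has fourth cumulant $-1/120$, so
\[
Z_{ab}=-\frac1{120}\sum_{i\ge0}\sum_{j}[G_{i+1}]_{aj}\,[G_i]_{bj}^3 .
\]

Define $F(\theta)=(P_++I/12,\,Z)\in\mathbb{R}^N$. The series is geometric in the fourth Kronecker power of $R$, so $F$ is real analytic on $\mathcal{P}_m$. Since $L=AJ$ and $R=A(I-J)$, we have $Z=AJ/120+O(\|A\|^5)$ near $A=0$. The matrix $J$ is invertible and depends only on $P_+$. Hence the Jacobian of $F$ is nonsingular at $A=0$. The set $\mathcal{P}_m$ is connected, because $A$ can be scaled to zero within it. By analyticity, the Jacobian is nonsingular on a dense open subset. We may therefore choose a closed ball $\mathcal{B}\subset\mathcal{U}$ on which $A$ is invertible and $F$ is a diffeomorphism. By Lemma \ref{lem:realize}, each $\theta\in\mathcal{B}$ comes from an LQG problem.

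Let $\hat{\rv{F}}$ be the empirical version of these moments, computed from $\rv{\eta}^{T-1}$. Each summand is a polynomial of degree at most four in $(\rv{\eta}_t,\rv{\eta}_{t+1})$. Expand it by \eqref{eq:rec}, and delete all inputs that are more than $n$ steps old. By H\"older's inequality and the boundedness of eighth moments, this changes the summand by $O(\varrho^n)$ in $L^2$, uniformly on $\mathcal{B}$. Summands $n$ steps apart thus have covariance $O(\varrho^n)$, and the $t$th summand has bias $O(\varrho^t)$. It follows that $\E\|\hat{\rv{F}}-F(\theta)\|^2\le c/T$ uniformly on $\mathcal{B}$.

Now draw $\rv{\theta}$ uniformly from $\mathcal{B}$, so that $h(F(\rv{\theta}))$ is finite. The average redundancy of any model is at least $I(\rv{\theta};\rv{q}^{T-1},\rv{\delta}^{T-1})$. By data processing and the Gaussian maximum entropy bound, this is at least
\[
h(F(\rv{\theta}))-h\big(F(\rv{\theta})-\hat{\rv{F}}\big)\ge h(F(\rv{\theta}))-\frac N2\log\frac{2\pi e\,c}{NT}=\frac N2\log T-O(1).
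\]
Some $\theta\in\mathcal{B}$ has redundancy at least this large.
\end{proof}

Thus the minimax redundancy over any closed ball in $\mathcal{P}_m$ is $\frac{m(3m+1)}4\log T+O(1)$. Also, \eqref{eq:tv} and \eqref{eq:cont} give $H(\rv{q}^{T-1}\mid\rv{\delta}^{T-1})\le\sum_{t<T}H(\rv{q}_t)\le TH(\rv{q})+O(1)$. For reduced $C$, the Shannon code of the model in part (i) therefore satisfies
\[
\sum_{t<T}\E[\ell(\rv{a}_t)]\le T\big(H(\rv{q})+1\big)+\frac{m(3m+1)}4\log T+O(1).
\]

\section{Conclusions}
The quantizer outputs lie under an explicit Gaussian envelope with an optimal constant, and the rank of the measurement matrix determines their best attainable tail shape. Zero-delay censoring codes meet the bitrate conjectured in \cite{source} as an upper bound. A mixture over plants reduces the redundancy to a logarithmic term.

These results concern exact arithmetic, and we have not analyzed the fixed-precision algorithm of \cite{source}. The mixture in Theorem \ref{thm:minimax} establishes a fundamental limit, but we do not give an efficient implementation. Its coefficient is shown to be optimal for $r=m$, and a smaller one may be possible when $r<m$.

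\appendices
\section{Proof of Lemma \ref{lem:realize}}
For $X\succ0$, let $\varphi(X)=\ln\det(AXA^\tp+W)-\ln\det X$ and $Y(X)=A^\tp(AXA^\tp+W)^{-1}A$. Since $W\succ0$, we have $0\preceq Y(X)\prec X^{-1}$. The gradient of $\varphi$ is $Y(X)-X^{-1}$. Its second derivative in a symmetric direction $U\ne0$ is
\[
\Tr(X^{-1}UX^{-1}U)-\Tr\big(Y(X)UY(X)U\big)>0 .
\]
So $\varphi$ is strictly convex. Put $\Theta_0=P^{-1}-Y(P)\succ0$, so that $\nabla\varphi(P)=-\Theta_0$. Then $P$ is the unique minimizer of $\varphi$ subject to $\Tr(\Theta_0X)\le\Tr(\Theta_0P)$. It also satisfies the remaining constraint in \eqref{eq:rdf}, because $P\preceq P_+=APA^\tp+W$.

It remains to choose a control problem with $\Theta=\Theta_0$. For small $\epsilon>0$, take
\[
B=I,\qquad S=(1+\epsilon)A^{-\tp}\Theta_0A^{-1},\qquad\Phi=\epsilon S,\qquad Q=S-\epsilon\Theta_0\succ0 .
\]
Then $K=-A/(1+\epsilon)$ and $\Theta=A^\tp SA/(1+\epsilon)=\Theta_0$. The Riccati equation holds, since $A^\tp SA-\Theta+Q=S$. The matrix $A+BK=\epsilon A/(1+\epsilon)$ is stable for small $\epsilon$, so $S$ is the stabilizing solution. With $\gamma=\Tr(\Theta_0P)+\Tr(WS)$, the minimizer in \eqref{eq:rdf} is $P$. Finally, $P^{-1}-P_+^{-1}=12I$, so $C=I$ is admissible. \qed

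\end{document}
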